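# Dimension-free complexity for proximal-stabilized semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Cipolla and Gondzio proved that the subproblems of their proximal-stabilized method for semidefinite programs of order $n$ can be solved in $O(n^2\ln(1/\varepsilon))$ inexact Newton steps, when the regularization parameters $\rho,\delta>0$ and the norm of the constraint operator $\mathcal A$ are treated as constants. We present a new inner solver which, under the same assumptions, reduces the residual by a factor $\varepsilon$ in $O(\ln(1/\varepsilon))$ steps. Up to logarithms, the constant is at most $1+(\|\mathcal A\|_F^2/(\rho\delta))^{1/4}$, and it never exceeds the constant $1+(\|\mathcal A\|_2^2/(\rho\delta))^{1/2}$ of accelerated first-order methods. A second solver, intended for very small $\rho\delta$, attains the classical $\sqrt n$ bound although its Newton matrices are regularized $5\sqrt n$ times more strongly than the subproblem. The bounds count iterations in exact arithmetic, not running time.

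**Keywords** Semidefinite programming · Interior point method · Proximal point method · Smoothing · Iteration complexity

**Mathematics Subject Classification** 90C22 · 90C51 · 90C60

## 1 Introduction

Interior Point Methods (IPMs) for Semidefinite Programming (SDP) are often regularized to protect their linear algebra from ill-conditioned or dependent constraints. Cipolla and Gondzio [5] justify this practice through the Proximal Point Method (PPM), and prove a polynomial bound for the IPM that solves each proximal subproblem. In this work we show that regularization can also reduce the number of Newton steps, in some regimes below all the classical bounds.

### 1.1 Motivations and problem statement

Given $h\ge0$, $b\in\mathbb R^m$ and symmetric matrices $C,A_1,\dots,A_m$ of order $n$, consider

$$\min_X\ \tfrac h2X\bullet X+C\bullet X\quad\text{s.t.}\quad \mathcal AX=b,\quad X\succeq0,\tag{1}$$

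where $(\mathcal AX)_i=A_i\bullet X$. A PPM iteration with centre $(\bar X,\bar y)$ and parameters $\rho,\delta>0$ requires the solution of

$$\begin{aligned}R_d&:=\bar\rho X+C-\rho\bar X-\mathcal A^Ty-S=0,\\ r_p&:=\mathcal AX+\delta(y-\bar y)-b=0,\\ &X,S\succeq0,\qquad X\bullet S=0,\end{aligned}\tag{2}$$

where $\bar\rho:=h+\rho$. For $X,S\succeq0$ we measure accuracy by

$$\operatorname{res}(X,y,S):=\big(\|R_d\|^2/\bar\rho+\|r_p\|^2/\delta+X\bullet S\big)^{1/2}.$$

Let $\sigma=(\sigma_1\ge\sigma_2\ge\dots)$ be the singular values of $\mathcal M:=\mathcal A/\sqrt{\bar\rho\delta}$, and let $\kappa:=1+\sigma_1^2$. After eliminating $y$, (2) describes the minimizer over $X\succeq0$ of a strongly convex quadratic with condition number at most $\kappa$. It therefore has a unique solution, without any rank or Slater condition.

The main result of [5], Theorem 4, states that a long-step infeasible inexact IPM solves (2) in $O(n^2\ln(1/\varepsilon))$ iterations. The hidden constant depends polynomially on $\|\mathcal A\|$, $1/\bar\rho$ and $1/\delta$. Our aim is to remove $n$ from this bound while keeping the dependence on the other quantities small.

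### 1.2 Contribution and related literature

Three known bounds have to be considered besides that of [5].

- Short-step IPMs need $O(\sqrt n\ln(1/\varepsilon))$ iterations from a well-centred point [12, 17].
- Accelerated first-order methods need $O(\sqrt\kappa\ln(1/\varepsilon))$ iterations on (2), see e.g. [3].
- For linear SDP, Song and Zhang [19] recently extended the barrier of Lee and Sidford [13] and obtained $\sqrt m$ iterations, up to logarithms.

Our main result, Theorem 1 with Corollary 1, is that for any $p\in[2,\infty]$ the residual of (2) can be reduced from its initial value $r_0$ to $\varepsilon$ in

$$O\big(s\,\ln s\,\ln(sr_0/\varepsilon)\big)\quad\text{inexact Newton steps},\qquad s=\max\{2,\,20\|\sigma\|_p^{p/(p+2)}\}.$$

The implied constant is absolute. The case $p=\infty$ recovers the first-order bound up to logarithms. The case $p=2$ replaces its factor $(\bar\rho\delta)^{-1/2}$ by $(\bar\rho\delta)^{-1/4}$, with the Frobenius norm of $\mathcal A$ in place of the operator norm. For example, if $m=n$ and $\sigma_i=\sqrt{n/i}$, then $\sqrt n$, $\sqrt\kappa$ and $\sqrt m$ are all of order $n^{1/2}$, whereas our bound is $n^{1/4}$ up to logarithms. We know of no earlier bound for the semidefinite problem (2) that falls below all three.

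When $\rho\delta$ is very small, $\sqrt n$ remains the better bound. Theorem 2 attains it with normal matrices of condition number at most $1+\kappa/n$ instead of $\kappa$. Up to logarithms, the total number of conjugate gradient iterations is then $\sqrt n+\sqrt\kappa$, while the usual step-by-step estimate gives $\sqrt{n\kappa}$.

Both solvers increase the regularization by a factor $s$ and remove the excess by proximal iterations, a device familiar from first-order methods [14]. They also use the following earlier ideas.

- *Smoothing.* We use the Chen–Harker–Kanzow–Smale function, studied for SDP in [4, 6, 10], with a matrix weight. Weighted centres and weighted smoothing functions appear in [15, 20]. A sum of squares of constraint matrices serves as a certificate in [19].
- *Extrapolation.* Predicting the next point of an anchored proximal sequence underlies the optimal methods of [9, 21] for monotone operators with Lipschitz derivatives. Proximal acceleration of local Newton solvers is developed in [2].
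- *Splitting.* Large singular values are treated separately in [11], which obtains the exponent $p/(p+1)$ for bilinear games. That work counts matrix–vector products, a cheaper unit than ours.
- *Moving centres.* The proximal centre is updated along the Newton iterations of an IPM in [8, 16].

The main new ingredient is Lemma 5, a local convergence estimate with absolute constants for a weight that need not commute with the iterates.

### 1.3 Notation

$\mathcal S^n$ is the space of symmetric matrices, with $U\bullet V=\operatorname{tr}(UV)$ and $U\circ V=(UV+VU)/2$. The expression $U\bullet(V\circ N)$ is symmetric in its three arguments, and $N\mapsto Y\circ N$ is invertible if $Y\succ0$. The Euclidean and Frobenius norms are denoted by $\|\cdot\|$. For matrices and operators, $\|\cdot\|_2$ is the operator norm. For a triple $w=(X,y,S)$ we write $z=(X,y)$. The components of $c\in\mathcal S^n\times\mathbb R^m$ are $c_X$ and $c_y$. As in [5], matrix decompositions are exact and only the normal equations are solved inexactly.

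## 2 Computational framework

We first check that the residual controls the error.

**Lemma 1** *If $(X^*,y^*,S^*)$ solves (2) and $X,S\succeq0$, then*
$$\bar\rho\|X-X^*\|^2+\delta\|y-y^*\|^2\le2\operatorname{res}(X,y,S)^2.$$

*Proof* Call the left-hand side $d^2$. The linear equations give
$$d^2=R_d\bullet(X-X^*)+r_p^T(y-y^*)+(X-X^*)\bullet(S-S^*).$$
The last term is at most $X\bullet S$. The first two sum to at most $\frac12(d^2+\|R_d\|^2/\bar\rho+\|r_p\|^2/\delta)$. □

**Remark 1** The PPM converges to a zero of a maximal monotone operator whenever a zero exists and the errors in the proximal evaluations are summable [18, Theorem 1]. Hence, if (1) has a KKT point, any summable sequence of tolerances on $\operatorname{res}$ makes the outer loop of [5] converge. The error bound postulated in [5, Remark 1] is not needed.

### 2.1 Increasing the regularization

Fix $s\ge2$ and put $\lambda:=1/s$ and $K:=\lambda\mathcal M$. From now on, $X,y,S$ stand for the scaled variables $\sqrt{\bar\rho}X$, $\sqrt\delta y$, $\lambda S/\sqrt{\bar\rho}$. Define

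$$Tw:=(X-K^Ty-S,\ KX+y),\qquad g(w):=Tw-(1-\lambda)z-q,$$

where $q:=\lambda\big((\rho\bar X-C)/\sqrt{\bar\rho},\ (b+\delta\bar y)/\sqrt\delta\big)$. Substitution gives $g(w)=\lambda(R_d/\sqrt{\bar\rho},\,r_p/\sqrt\delta)$, so that

$$\operatorname{res}(w)^2=s^2\|g(w)\|^2+s\,X\bullet S.\tag{3}$$

In the original variables, $T$ is the linear part of (2) with $(\bar\rho,\delta)$ replaced by $(s\bar\rho,s\delta)$, up to row scaling. For any increment $\Delta w$ we have $\langle T\Delta w,\Delta z\rangle=\|\Delta z\|^2-\Delta X\bullet\Delta S$. Therefore

$$\|\Delta z\|^2+\|T\Delta w-\Delta z\|^2=\|T\Delta w\|^2+2\,\Delta X\bullet\Delta S.\tag{4}$$

## 3 Smoothing with a matrix weight

For $Z\in\mathcal S^n$ and $B\succeq0$ define

$$Y:=(Z^2+B^2)^{1/2},\qquad X=\Phi_B(Z):=\tfrac12(Y+Z),\qquad S:=X-Z.\tag{5}$$

Thus $Y=X+S$, and $\Phi_0$ is the projection onto the semidefinite cone.

**Lemma 2** *Let $B\succ0$.*

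1. *$X,S\succ0$ and $X\circ S=B^2/4$.*
2. *For all $N\in\mathcal S^n$, $\ \|Y\circ N\|^2\ge\|Z\circ N\|^2+\frac12\|BN\|^2$ and $\|BN\|\le\|YN\|\le\sqrt2\,\|Y\circ N\|$.*
3. *If $X',S'$ correspond to $Z'$ and $B'\succeq0$, then $(X'-X)\bullet(S'-S)\le\frac12\|B'-B\|^2$. In particular, if $B'=B$, then $\|X'-X\|^2\le(X'-X)\bullet(Z'-Z)$.*
4. *The derivative $J$ of $\Phi_B$ at $Z$ satisfies $Y\circ JH=X\circ H$ and $\|JH\|^2\le H\bullet JH$. If $Y\circ U=H$, then $\|BU\|^2\le8\,H\bullet JH$.*

*Proof* 1. For small $t>0$, operator monotonicity of the square root gives $Y\succeq(Z^2+tI)^{1/2}\succ\pm Z$. Moreover $4X\circ S=Y^2-Z^2$.

2. For symmetric $M$ we have $\|M\circ N\|^2=\frac12\|MN\|^2+\frac12\operatorname{tr}(MNMN)$. The claims follow from $\|YN\|^2=\|ZN\|^2+\|BN\|^2$, from $\operatorname{tr}(YNYN)\ge0$, and from
$$\operatorname{tr}(YNYN)-\operatorname{tr}(ZNZN)=4\operatorname{tr}(XNSN)\ge0.$$

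3. By continuity we may assume $B'\succ0$. Along the segment from $(Z,B)$ to $(Z',B')$ we have $Y\circ\dot Y=Z\circ\dot Z+B\circ\dot B$. Let $N$ solve $Y\circ N=\dot Y$. By the Cauchy–Schwarz inequality and Item 2,
$$\|\dot Y\|^2=(Z\circ N)\bullet\dot Z+(B\circ N)\bullet\dot B\le\|\dot Y\|\big(\|\dot Z\|^2+2\|\dot B\|^2\big)^{1/2}.$$
Integration gives $\|Y'-Y\|^2\le\|Z'-Z\|^2+2\|B'-B\|^2$. Finally, $4(X'-X)\bullet(S'-S)=\|Y'-Y\|^2-\|Z'-Z\|^2$.

4. The first two claims follow by differentiating (5) and Item 3. For the last one, Item 2 gives
$$H\bullet JH=(X\circ U)\bullet(Y\circ U)\ge(X\circ U)\bullet(S\circ U)=\tfrac14\big(\|Y\circ U\|^2-\|Z\circ U\|^2\big)\ge\tfrac18\|BU\|^2.\qquad\square$$

A weight has to be large enough for Newton's method to work, yet small enough in trace to cause little bias. The next definition states the balance we need.

**Definition 1** A number $s\ge2$ is *admissible* if there are a splitting $\mathcal M=\mathcal M_1+\mathcal M_2$ and a matrix $\Omega\succ0$ such that

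$$(\mathcal M_1^Tv)^2\preceq\|v\|^2\Omega\ \ \text{for all }v\in\mathbb R^m,\qquad \operatorname{tr}\Omega\le s^4,\qquad\|\mathcal M_2\|_2\le s/20.$$

**Lemma 3** *The following numbers are admissible:*

1. *$s=\max\{2,\,20\|\sigma\|_p^{p/(p+2)}\}$ for $p\in[2,\infty]$, where the exponent is $1$ if $p=\infty$;*
2. *$s=\max\{2,\,(nL^2)^{1/4}\}$, if $L>0$ and $\|\mathcal M^Tv\|_2\le L\|v\|$ for all $v$.*

*Proof* Take a singular value decomposition $\mathcal M^Tv=\sum_i\sigma_i(u_i^Tv)V_i$, with orthonormal $u_i\in\mathbb R^m$ and orthonormal $V_i\in\mathcal S^n$. Let $\mathcal M_1$ collect the terms with $\sigma_i>s/20$, and put
$$\Omega:=I/n+\sum_{\sigma_i>s/20}\sigma_i^2V_i^2.$$
By the Cauchy–Schwarz inequality, $\|(\mathcal M_1^Tv)x\|^2\le\|v\|^2x^T\Omega x$ for all $x\in\mathbb R^n$. For $p<\infty$,
$$\operatorname{tr}\Omega\le1+(20/s)^{p-2}\|\sigma\|_p^p\le1+(s/20)^4\le s^4.$$
For $p=\infty$ the sum is empty. For Item 2, take $\mathcal M_2=0$ and $\Omega=L^2I$. □

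Throughout Sects. 4 and 5, $s$ is admissible and $K_i:=\lambda\mathcal M_i$. For $\tau>0$ we use the weight $B=B(\tau):=\tau\lambda\Omega^{1/2}$. Then

$$(K_1^Tv)^2\preceq\frac{\|v\|^2}{\tau^2}B^2,\qquad\|B\|\le s\tau,\qquad\|K_2\|_2\le\frac1{20},\qquad\|K\|_2\le2s.\tag{6}$$

The last bound holds because taking traces in the first gives $\|K_1\|_2\le s$.

## 4 Newton method for proximal point evaluations

Fix $\tau>0$, a centre $c$ and a guess $\tilde y$. We wish to solve $Tw=c$ together with $X=\Phi_B(X-S)$. For $\beta\ge1$ let

$$X(y):=\Phi_B(c_X+K^Ty),\qquad G_\beta(y):=y+(\beta-1)(y-\tilde y)+KX(y)-c_y.$$

Our problem is $G_1(y)=0$, and we reach it by decreasing $\beta$. Errors are measured in the norm $|(X,y)|_\beta:=(\|X\|^2/\beta+\|y\|^2)^{1/2}$.

**Lemma 4** *For any linear map $F:\mathcal S^n\to\mathbb R^m$, the system*

$$X=\Phi_B(a_X+F^Ty),\qquad\beta y+FX=a_y\tag{7}$$

*has a unique solution. If the data change by $\Delta a$, the solution changes by at most $|(\Delta a_X,\Delta a_y/\beta)|_\beta$ in the norm $|\cdot|_\beta$.*

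*Proof* By Lemma 2(3), eliminating $X$ leaves a continuous strongly monotone equation in $y$. The same item gives
$$\|\Delta X\|^2+\beta\|\Delta y\|^2\le\Delta a_X\bullet\Delta X+\Delta a_y^T\Delta y,$$
and the Cauchy–Schwarz inequality concludes the proof. □

Let $\hat y(\beta)$ be the zero of $G_\beta$, and let $\mathcal E_\beta(y):=|(X(y)-X(\hat y(\beta)),\,y-\hat y(\beta))|_\beta$. Lemma 4 with $F=K$ yields

$$\mathcal E_\beta(y)\le\|G_\beta(y)\|/\beta.\tag{8}$$

With $J$ the derivative of $\Phi_B$ at $c_X+K^Ty$, an *inexact Newton step* from $y$ is any $y^+$ such that

$$(\beta I+K_1JK_1^T)(y^+-y)=-G_\beta(y)+\zeta,\qquad\|\zeta\|\le\beta\sqrt\lambda\,\tau/400.\tag{9}$$

The symmetric part of this matrix is at least $\beta I$. A step costs $O(mn^3+m^2n^2+m^3)$ operations, as in a standard IPM. If $K_2=0$, then (9) is the normal equation of the direction of [1] for the weighted condition $X\circ S=B^2/4$. Otherwise the small part $K_2$ is left out of the Jacobian.

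**Lemma 5** *If $\mathcal E:=\mathcal E_\beta(y)\le\tau/20$, then*
$$\mathcal E_\beta(y^+)\le\mathcal E/3+3\|\zeta\|/\beta\le\tau/40.$$

*Proof* Let $X,S,Y,J$ correspond to $Z=c_X+K^Ty$.

*Step 1: freezing $K_2$.* Let $(X^\sharp,y^\sharp)$ solve (7) with
$$F=K_1,\qquad a_X=c_X+K_2^Ty,\qquad a_y=c_y+(\beta-1)\tilde y-K_2X.$$
The pair $(X(\hat y(\beta)),\hat y(\beta))$ solves the same system when it replaces $(X,y)$ in the data. By Lemma 4 and (6), the two solutions are at distance at most $\mathcal E/20$. Hence
$$\bar{\mathcal E}:=|(X^\sharp-X,\,y^\sharp-y)|_\beta\le1.05\,\mathcal E.$$

*Step 2: the error in $y$.* Put
$$D:=X^\sharp-X,\quad E:=K_1^T(y^\sharp-y),\quad v:=y^+-y^\sharp,\quad H:=K_1^Tv,$$
and $\omega:=(\|v\|^2+H\bullet JH/\beta)^{1/2}$. Since $-G_\beta(y)=\beta(y^\sharp-y)+K_1D$, equation (9) reads
$$(\beta I+K_1JK_1^T)v=K_1(D-JE)+\zeta.\tag{10}$$
Lemma 2(1) gives $(X+D)\circ(S+D-E)=X\circ S$. Together with $Y\circ JE=X\circ E$, this yields
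$$Y\circ(D-JE)=D\circ E-D^2.$$
Let $U$ solve $Y\circ U=H$. Multiplying (10) by $v^T$, we obtain
$$\beta\omega^2=\operatorname{tr}(EUD)-\operatorname{tr}(UD^2)+v^T\zeta.\tag{11}$$

We bound $U$ in two ways. By (6) and Lemma 2(4),
$$\|EU\|\le\tau^{-1}\|y^\sharp-y\|\,\|BU\|\le\tau^{-1}\|y^\sharp-y\|\,(8H\bullet JH)^{1/2}.$$
Also $H^2\preceq(\|v\|/\tau)^2Y^2$, so $\pm H\preceq(\|v\|/\tau)Y$ by operator monotonicity of the square root. If $Ux=\theta x$, then $\theta\,x^TYx=x^THx$. Therefore $\|U\|_2\le\|v\|/\tau$.

Now $\|y^\sharp-y\|\,\|D\|\le\sqrt\beta\,\bar{\mathcal E}^2/2$ and $\|D\|^2\le\beta\bar{\mathcal E}^2$, so (11) gives
$$\omega^2\le\frac{\bar{\mathcal E}^2}{\tau}\Big(\sqrt{2H\bullet JH/\beta}+\|v\|\Big)+\frac{\omega\|\zeta\|}\beta\le\omega\Big(\frac{\sqrt3\,\bar{\mathcal E}^2}\tau+\frac{\|\zeta\|}\beta\Big).$$
Consequently
$$\omega\le\mathcal E/10+\|\zeta\|/\beta\le\tau/100.\tag{12}$$

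*Step 3: the error in $X$.* For $t\in[0,1]$ let $X_t,Y_t$ correspond to $Z_t:=a_X+K_1^T(y^\sharp+tv)$, and let $\Lambda:=\max_t\|\dot X_t\|$. By Lemma 2(4),
$$Y_t\circ\dot X_t=X_t\circ H=Y\circ JH+(X_t-X)\circ H.$$
Let $N$ solve $Y_t\circ N=\dot X_t$. Taking the inner product with $N$ gives
$$\|\dot X_t\|^2\le\|YN\|\,\|JH\|+\|HN\|\,\|X_t-X\|.$$
Lemma 2(2) gives $\|BN\|\le\|Y_tN\|\le\sqrt2\|\dot X_t\|$. Using (6) and $\|YN\|^2=\|ZN\|^2+\|BN\|^2$, we find
$$\|HN\|\le\sqrt2\,\frac\omega\tau\|\dot X_t\|,\qquad\|YN\|\le\|Y_tN\|+\|(Z-Z_t)N\|\le\sqrt2\Big(1+\frac{\bar{\mathcal E}+\omega}\tau\Big)\|\dot X_t\|.$$
Since $\|JH\|\le\sqrt\beta\,\omega$ and $\|X_t-X\|\le\sqrt\beta\,\bar{\mathcal E}+\Lambda$, it follows that
$$\Lambda\le\sqrt{2\beta}\,\omega\Big(1+\frac{2\bar{\mathcal E}+\omega}\tau\Big)+\sqrt2\,\frac\omega\tau\Lambda.$$
By (12) and $\bar{\mathcal E}\le0.0525\,\tau$, this implies $\Lambda\le1.7\sqrt\beta\,\omega$. Writing $X^\diamond$ for the value of $X_t$ at $t=1$, we conclude that $|(X^\diamond-X^\sharp,v)|_\beta\le2\omega$.

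*Step 4: restoring $K_2$.* Since $\Phi_B$ is nonexpansive,
$$\|X(y^+)-X^\diamond\|\le\|K_2^T(y^+-y)\|\le(\omega+\bar{\mathcal E})/20.$$
Adding the three distances gives $\mathcal E_\beta(y^+)\le(\omega+\bar{\mathcal E})/20+2\omega+\mathcal E/20$. The claim follows from (12) and (9). □

> **Algorithm 1** (proximal evaluation). *Input:* $c$, $\tilde y$, $\tau$.
>
> 1. Set $y:=\tilde y$ and $\beta:=\max\{1,\,20\|G_1(\tilde y)\|/\tau\}$.
> 2. While $\beta>1$: update $y$ by one step (9), then set $\theta:=\tau/(40\|y-\tilde y\|+2\tau)$ and $\beta:=\max\{1,\beta/(1+\theta)\}$.
> 3. Perform $\lceil\ln s\rceil$ steps (9) with $\beta=1$.
> 4. Return $w=(X(y),\,y,\,X(y)-c_X-K^Ty)$.

**Lemma 6** *Let $d:=\|\hat y(1)-\tilde y\|$. Algorithm 1 returns a point with $\mathcal E_1(y)\le\sqrt\lambda\,\tau/10$ after $O\big((1+d/\tau)\ln(s(1+d/\tau))\big)$ Newton steps.*

*Proof* We claim that $\mathcal E_\beta(y)\le\tau/20$ before every Newton step. Initially this follows from (8), because $G_\beta(\tilde y)=G_1(\tilde y)$. After a step the error is at most $\tau/40$. If $\beta$ is then replaced by $\beta'$, we have $G_{\beta'}(\hat y(\beta))=(\beta'-\beta)(\hat y(\beta)-\tilde y)$. By (8) and $1\le\beta/\beta'\le1+\theta$,
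$$\mathcal E_{\beta'}(y)\le(1+\theta)\frac\tau{40}+\theta\Big(\|y-\tilde y\|+\frac\tau{40}\Big)=\frac\tau{20}.$$
This proves the claim. By Lemma 5, the final error is at most
$$3^{-\lceil\ln s\rceil}\frac{\tau}{20}+\frac32\cdot\frac{3\sqrt\lambda\,\tau}{400}\le\frac{\sqrt\lambda\,\tau}{10}.$$

For $\beta>1$, monotonicity of $G_1$ gives $(\hat y(\beta)-\tilde y)^T(\hat y(\beta)-\hat y(1))\le0$, so $\|\hat y(\beta)-\tilde y\|\le d$. Hence $\theta\ge\tau/(40d+3\tau)$ throughout. Since $G_1$ has Lipschitz constant at most $1+\|K\|_2^2\le5s^2$, the initial $\beta$ is at most $1+100s^2d/\tau$. The step count follows. □

## 5 Convergence and dimension-free complexity

A fixed point of the iteration $Tw_{k+1}=(1-\lambda)z_k+q$ satisfies $g(w)=0$. We run this iteration while changing $\tau$ slowly. To start it, we shift $q$ so that the initial point is a fixed point. We then increase $\tau$ until the shift is negligible, drop the shift, and decrease $\tau$.

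> **Algorithm 2** (solver for (2)). *Input:* an admissible $s$ with its splitting and weight; $\varepsilon>0$; a triple $w^{\rm in}$ with $X^{\rm in},S^{\rm in}\succeq0$ and $X^{\rm in}S^{\rm in}=0$, for instance $w^{\rm in}=0$.
>
> *Initialization:* Set $\tau_0:=\|g(w^{\rm in})\|$ and $y_0:=y^{\rm in}$. Obtain $X_0,S_0$ from (5) with $Z=X^{\rm in}-S^{\rm in}$ and $B=B(\tau_0)$. Set $c_0:=Tw_0$ and $k_0:=\lceil4s\ln(2s^3)\rceil$.
>
> For $k=0,1,\dots$, until $\operatorname{res}(w_k)\le\varepsilon$:
>
> 1. If $k<k_0$, set $q_k:=q+g(w_0)$ and $\tau_{k+1}:=e^{\lambda/4}\tau_k$. Otherwise set $q_k:=q$ and $\tau_{k+1}:=e^{-\lambda/4}\tau_k$.
> 2. Set $c_{k+1}:=(1-\lambda)z_k+q_k$ and $\tilde y_{k+1}:=y_k+(c_{k+1}-c_k)_y$.
> 3. Compute $w_{k+1}$ by Algorithm 1 with input $c_{k+1},\tilde y_{k+1},\tau_{k+1}$.

Let $\hat w_k$ be the exact solution of $Tw=c_k$, $X=\Phi_{B(\tau_k)}(X-S)$. Then $\hat w_0=w_0$, and Lemma 6 gives

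$$\|z_k-\hat z_k\|\le\sqrt\lambda\,\tau_k/10.\tag{13}$$

For $k\ge1$ put $\Delta c_k:=c_k-c_{k-1}$, $\Delta\hat z_k:=\hat z_k-\hat z_{k-1}$, and
$$\alpha_k:=\|\Delta c_k\|^2/\tau_k^2,\qquad\gamma_k:=\|\Delta c_k-\Delta\hat z_k\|^2/\tau_k^2.$$
The next lemma allows the centres to move by about $\sqrt s\,\tau_k$ per iteration. It shows that the prediction error is nevertheless only $O(\tau_k)$ on average.

**Lemma 7** *For all $k,N\ge1$ we have $\alpha_k\le6s$, $\gamma_k\le6s+1$ and $\sum_{k=1}^N\gamma_k\le4N$.*

*Proof* We first bound the shift. Let $E:=X_0-X^{\rm in}=S_0-S^{\rm in}$. Lemma 2(3) with $B'=0$ gives $\|E\|\le s\tau_0/\sqrt2$. Since $g(w_0)-g(w^{\rm in})=((\lambda-1)E,KE)$, (6) and the choice of $k_0$ yield
$$\|g(w_0)\|\le2s^2\tau_0\le\lambda\tau_{k_0}.$$
Thus $\|q_k-q_{k-1}\|\le\lambda\tau_k$ for all $k\ge1$.

Apply (4) and Lemma 2(3) to $\hat w_k-\hat w_{k-1}$. Since $\|B(\tau_k)-B(\tau_{k-1})\|\le s|\tau_k-\tau_{k-1}|\le\tau_k$, we obtain
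$$\|\Delta\hat z_k\|^2/\tau_k^2\le\alpha_k+1-\gamma_k.\tag{14}$$
Next, $\Delta c_{k+1}=(1-\lambda)(z_k-z_{k-1})+q_k-q_{k-1}$. By (13) and $\lambda\le1/2$,
$$\|\Delta c_{k+1}\|\le(1-\lambda)\|\Delta\hat z_k\|+\frac{\sqrt\lambda(\tau_k+\tau_{k-1})}{10}+\lambda\tau_k\le(1-\lambda)\|\Delta\hat z_k\|+\sqrt\lambda\,\tau_k.$$
Convexity of the square gives $\|\Delta c_{k+1}\|^2\le(1-\lambda)\|\Delta\hat z_k\|^2+\tau_k^2$. We divide by $\tau_{k+1}^2\ge e^{-\lambda/2}\tau_k^2$ and use (14) and $e^{\lambda/2}(1-\lambda)\le1-\lambda/2$. The result is
$$\alpha_{k+1}\le(1-\lambda/2)\,\alpha_k-\tfrac34\gamma_k+3.$$
The shift makes $c_1=c_0$, so $\alpha_1=0$. Induction gives $\alpha_k\le6s$, and then (14) gives $\gamma_k\le6s+1$. Summing the recurrence gives the last claim. □

**Theorem 1** *Let $s$ be admissible, with its splitting and weight given, and let $0<\varepsilon\le r_0:=\operatorname{res}(w^{\rm in})$. Algorithm 2 finds $w$ with $X,S\succ0$ and $\operatorname{res}(w)\le\varepsilon$ in a total of*
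$$O\big(s\,\ln s\,\ln(sr_0/\varepsilon)\big)$$
*inexact Newton steps (9). The implied constant is absolute.*

*Proof* For $k\ge k_0$,
$$g(w_k)=Tw_k-c_{k+1}=\big(0,\ K(X_k-\hat X_k)+y_k-\hat y_k\big)-\Delta c_{k+1}.$$
By (6), (13) and Lemma 7, $\|g(w_k)\|\le3\sqrt s\,\tau_k$. By Lemma 2(1), $X_k,S_k\succ0$ and $X_k\bullet S_k\le s^2\tau_k^2/4$. Moreover $\tau_0=\lambda r_0$ and $\tau_{k_0}\le3s^3\tau_0$. Hence (3) gives
$$\operatorname{res}(w_k)\le4s^{3/2}\tau_k\le12s^{7/2}r_0\,e^{-(k-k_0)/(4s)}.$$
The algorithm therefore stops after $N=O(s\ln(sr_0/\varepsilon))$ calls of Algorithm 1.

In the $k$th call,
$$\hat y_k-\tilde y_k=(\Delta\hat z_k-\Delta c_k)_y+\hat y_{k-1}-y_{k-1},$$
so the distance in Lemma 6 satisfies $d/\tau_k\le\sqrt{\gamma_k}+1$. Since $\gamma_k\le6s+1$, this call costs $O((1+\sqrt{\gamma_k})\ln s)$ steps. Finally, $\sum_{k\le N}\sqrt{\gamma_k}\le2N$ by Lemma 7 and the Cauchy–Schwarz inequality. □

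**Corollary 1** *For every instance of (2) and every $p\in[2,\infty]$, Theorem 1 applies with $s=\max\{2,\,20\|\sigma\|_p^{p/(p+2)}\}$. In particular, it applies with*
$$s=O\left(1+\min\left\{\Big(\frac{\sum_i\|A_i\|^2}{(h+\rho)\delta}\Big)^{1/4},\ \Big(\frac{\|\mathcal A\|_2^2}{(h+\rho)\delta}\Big)^{1/2}\right\}\right).$$
*If $\rho,\delta$ are fixed and $\|\mathcal A\|_2$ is bounded independently of $n$, as in [5, Assumption 3], then $O(1+\ln(r_0/\varepsilon))$ steps suffice.*

*Proof* Use Lemma 3(1). Its splitting and weight require one singular value decomposition of $\mathcal A$. □

**Remark 2** Decay of the singular values is not necessary for a gain. If $\|\mathcal M^Tv\|_2=O(\sigma_1\|v\|/\sqrt n)$, then Lemma 3(2) gives $s=O(\kappa^{1/4})$, the square root of the first-order bound. By a standard net argument, this condition holds with high probability when $m\le n$ and the $A_i$ are independent Gaussian symmetric matrices. On the other hand, for the constraint operator $\mathcal AX=\operatorname{diag}(X)$, Lemma 3 gives no gain over $\min\{\sqrt n,\sqrt\kappa\}$.

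## 6 Small regularization and the Nesterov–Todd direction

We now let $s\ge5\sqrt n$ be arbitrary, not necessarily admissible, and use the Nesterov–Todd direction as in [5]. Given $X,S\succ0$ and $\tau>0$, let $W\succ0$ satisfy $WSW=X$. Put
$$V:=\tau^{-1}W^{-1/2}XW^{-1/2}=\tau^{-1}W^{1/2}SW^{1/2},\qquad\Gamma:=\sqrt s\,\tau/4.$$
The matrix $V^2$ is similar to $XS/\tau^2$, and $\tau^2=16\lambda\Gamma^2$. For a shift $a$ and $t\in[0,1]$, consider the system

$$T\Delta w=-t\,(g(w)-a)+(0,\zeta),\qquad\Delta X+W\Delta SW=\tau^2S^{-1}-X,\tag{15}$$

where $\|\zeta\|\le\eta:=\lambda\Gamma/20$. Its normal matrix is $I+K(I+\Theta^{-1})^{-1}K^T$, with $\Theta U:=WUW$. This matrix is symmetric and has its spectrum in $[1,\bar\kappa]$, where $\bar\kappa:=1+\sigma_1^2/s^2$.

Define $D_X:=\tau^{-1}W^{-1/2}\Delta XW^{-1/2}$ and $D_S:=\tau^{-1}W^{1/2}\Delta SW^{1/2}$. With $P:=D_X+D_S=V^{-1}-V$ and $Q:=D_X-D_S$, we have

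$$2\,\Delta X\bullet\Delta S=8\lambda\Gamma^2\big(\|P\|^2-\|Q\|^2\big).\tag{16}$$

> **Algorithm 3** (Nesterov–Todd solver for (2)). Set $\tau:=\|q\|$, $w:=(\tau I,0,\tau I)$ and $a:=g(w)$. Repeat until $\operatorname{res}(w)\le\varepsilon$:
>
> 1. Solve (15) for $t=0$ and $t=1$, and define $\Delta w$ for other $t$ by linear interpolation.
> 2. Choose the largest $t\in[0,1]$ with $\|Q\|\le1/2$, and set $w:=w+\Delta w$.
> 3. If $\|a\|>\lambda\Gamma/4$, set $\tau:=e^{\lambda/4}\tau$. Otherwise set $a:=0$ and $\tau:=e^{-\lambda/4}\tau$.

The centrality estimate in the next proof is standard, see [7]. The essential point is that the bound on the infeasibility decreases even when $t$ is small.

**Lemma 8** *Algorithm 3 is well defined. At the start of every iteration, $X,S\succ0$, $\|V^2-I\|\le1/5$ and $\|g(w)-a\|\le\Gamma$.*

*Proof* The properties hold initially. Assume that they hold at $w$. Then $\|P\|^2\le(1/5)^2/(4/5)=1/20$. For $t=0$, (4) gives $2\Delta X\bullet\Delta S\ge-\eta^2$, so (16) gives $\|Q\|^2\le1/20+\lambda/3200<1/4$. Thus $t$ is well defined. Let $w^+=w+\Delta w$.

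*Centrality.* We have $\|D_X\|,\|D_S\|\le(\|P\|+\|Q\|)/2<\sqrt{4/5}$ and $V\succeq\sqrt{4/5}\,I$. Hence $X^+,S^+\succ0$. The matrix $X^+S^+/\tau^2-I$ is similar to $M:=(V+D_X)(V+D_S)-I$, whose symmetric part is $D_X\circ D_S$. Its eigenvalues are real, and their Euclidean norm is
$$\sqrt{\operatorname{tr}(M^2)}\le\|D_X\circ D_S\|\le(\|P\|^2+\|Q\|^2)/4\le3/40.$$
Since $\lambda\sqrt n\le1/5$, the value of $\|V^2-I\|$ after the update of $\tau$ is at most
$$\tfrac3{40}e^{\lambda/2}+(e^{\lambda/2}-1)\sqrt n\le1/5.$$

*Infeasibility.* By the definition of $g$ and by (4),
$$\|g(w^+)-a\|\le(1-t)\Gamma+\eta+(1-\lambda)\|\Delta z\|,\qquad\|\Delta z\|^2\le(t\Gamma+\eta)^2+2\Delta X\bullet\Delta S.$$
If $t=1$, then (16) gives $2\Delta X\bullet\Delta S\le0.4\lambda\Gamma^2$, so $\|\Delta z\|\le\Gamma+\eta+0.2\lambda\Gamma$.

If $t<1$, then $\|Q\|=1/2$ and (16) gives $2\Delta X\bullet\Delta S\le-1.6\lambda\Gamma^2$. Since $t\Gamma+\eta\le1.01\Gamma$, we obtain $\|\Delta z\|\le t\Gamma+\eta-0.79\lambda\Gamma$.

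Using $\lambda\le1/5$, in both cases $\|g(w^+)-a\|\le(1-\lambda/2)\Gamma$. Step 3 changes $a$ by at most $\lambda\Gamma/4$, and the new value of $\Gamma$ is at least $(1-\lambda/4)\Gamma$. □

**Theorem 2** *Let $s\ge5\sqrt n$ and $0<\varepsilon\le r_0:=\operatorname{res}(0,0,0)$. Algorithm 3 reaches $\operatorname{res}(w)\le\varepsilon$ in $O(s\ln(s\kappa r_0/\varepsilon))$ iterations. Each iteration solves two systems with the same matrix, whose condition number is at most $1+\sigma_1^2/s^2$. If these systems are solved by conjugate gradients, the total number of conjugate gradient iterations is*
$$O\big((s+\sqrt\kappa)\,\ln(s\kappa)\,\ln(s\kappa r_0/\varepsilon)\big).$$

*Proof* The initial values are $\tau_0=\|q\|=\lambda r_0$ and $a=((\lambda-1)\tau_0I,\,\tau_0KI)-q$. Thus $\|a\|\le2\sqrt{n\kappa}\,\tau_0$. Since $\lambda\Gamma/4=\tau/(16\sqrt s)$, the shift is dropped after $O(s\ln(s\kappa))$ iterations, with $\tau\le64\sqrt{sn\kappa}\,\tau_0$.

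From then on, $\tau$ decreases by the factor $e^{-\lambda/4}$ at each iteration. Lemma 8 gives $X\bullet S\le1.2\,n\tau^2$, so $\operatorname{res}(w)\le s^{3/2}\tau$ by (3). This proves the iteration bound.

By (4) and (16), the exact solution of either normal system has norm at most $2\Gamma$. The classical error estimate for conjugate gradients started at zero then bounds the residual after $j$ iterations by $4\bar\kappa\Gamma e^{-2j/\sqrt{\bar\kappa}}$. This is at most $\eta$ for some $j=O(\sqrt{\bar\kappa}\ln(s\kappa))$. Finally, $s\sqrt{\bar\kappa}\le s+\sqrt\kappa$. □

Theorem 2 also bounds the total work needed for (1) when the regularization of the Newton matrices is not allowed to vanish. We state this in the original variables.

**Corollary 2** *Fix $\rho,\delta>0$. Suppose that (1) has a KKT point with $\rho\|X^*\|^2+\delta\|y^*\|^2\le R^2$, where $R$ is known. Then one can find $y$ and $X,S\succeq0$ with*
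$$\Big(\frac{\|hX+C-\mathcal A^Ty-S\|^2}\rho+\frac{\|\mathcal AX-b\|^2}\delta\Big)^{1/2}\le2\varepsilon,\qquad X\bullet S\le\varepsilon^2,$$
*in $O(\sqrt n+R/\varepsilon)$ iterations, up to the logarithmic factor of Theorem 2. Every Newton matrix has primal regularization at least $\rho$ and dual regularization $\delta$.*

*Proof* Let $s=\max\{5\sqrt n,R/\varepsilon\}$. Apply Theorem 2 to (2) with centre zero, parameters $(\rho/s,\delta/s)$ and tolerance $\varepsilon'=\varepsilon/(2\sqrt{1+h/\rho})$, unless the zero triple already meets this tolerance. By Sect. 2.1, the diagonal terms of the Newton matrices are $sh+\rho$ and $\delta$.

Write $\|z\|_\Sigma^2=\rho\|X\|^2+\delta\|y\|^2$, and let $z_s$ be the exact solution of this subproblem. Subtracting the two KKT systems gives $\langle z_s,z_s-z^*\rangle_\Sigma\le0$, so $\|z_s\|_\Sigma\le R$. By Lemma 1, the output satisfies $\|z\|_\Sigma\le R+\sqrt{2s}\,\varepsilon'$. The infeasibility in the statement is therefore at most
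$$\sqrt{1+h/\rho}\,\varepsilon'+\|z\|_\Sigma/s\le2\varepsilon.$$
Also $X\bullet S\le(\varepsilon')^2\le\varepsilon^2$. □

## 7 Conclusions

For fixed regularization and bounded $\|\mathcal A\|_2$, the subproblems of the proximal-stabilized method can be solved to a given relative accuracy in a number of Newton steps that does not depend on the dimensions. For bounded Frobenius norm, this number grows only like $(\rho\delta)^{-1/4}$, up to logarithms. For very small regularization, the $\sqrt n$ bound can be attained with much better conditioned linear systems.

These results concern new inner solvers, not the long-step iteration of [5] itself. They do not establish a smaller arithmetic cost than that of first-order methods, and the practical behaviour of the solvers remains to be tested.
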